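\documentclass{article}
\usepackage[a4paper, left=80pt, right=80pt]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gm}{\gamma^{\mathrm{mart}}_D}
\newcommand{\gi}{\gamma^{\mathrm{ind}}_D}

\title{Lower bounds for the Fuk--Nagaev inequality in smooth Banach spaces:\\
A gap between martingales and independent sums}
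\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the Gaussian term of a Fuk--Nagaev inequality in $(2,D)$-smooth Banach spaces can be if the coefficient of the polynomial term is left unrestricted. For $D\ge100$ we determine the best Gaussian coefficient up to an additive error $O(\log D/D)$, uniformly in the confidence level $1-u$. For independent sums it is $\sqrt{D^2+2\log(1/u)}$. For martingales it is a quantile of an explicit functional of the Bessel process of dimension $D^2$. For each $D\ge100$, the martingale coefficient is strictly larger once $u$ is small. Both lower bounds come from a single renorming of Hilbert space. For independent sums, we also prove the upper bound with explicit constants for all $D\ge1$.
\end{abstract}

\section{Introduction}

A \emph{Fuk--Nagaev inequality} \citep{FN} bounds the quantiles of a heavy-tailed sum by a Gaussian term, which involves second moments, and a polynomial term, which involves moments of some order $q>2$. Let $(M_k)$ be a martingale in a $(2,D)$-smooth Banach space whose increments have summed conditional moments of orders $2$ and $q$ at most $\sigma^2$ and $C_q^q$. Building on \citet{Rio} and \citet{Pinelis}, \citet{MF} give the bound
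\begin{equation}\label{eq:MF}
\max_{k\le n}\norm{M_k}\le D\sigma\sqrt{2\log(2/u)}+c_{q,D}\,C_q\,(2/u)^{1/q}
\end{equation}
with probability at least $1-u$. They use the same bound for independent sums, and they suggest that its dependence on $D$ has the right form.

In related settings, the product of $D$ and $\sqrt{\log(1/u)}$ can be replaced by a sum. \citet[Theorem~2.1]{JN} prove this for light-tailed martingales. For bounded increments, with $\sigma^2$ the sum of the squared bounds, their coefficient is $\sqrt2D+2\sqrt{\log(1/u)}$. For independent sums, one can combine $\E\norm{M_n}\le D\sigma$ with a deviation inequality around the mean \citep{Yurinsky,EL,Marchina}, which leads to coefficients of the type $D+\sqrt{2\log(1/u)}$. In Euclidean spaces, martingales with bounded increments obey the one-dimensional Gaussian tail bound up to a constant factor \citep{JS}. These results do not identify the best coefficient as a joint function of $D$ and $u$, and they do not show whether independence changes it.

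We settle both questions for large $D$. We allow an arbitrary finite factor in front of $C_q$ and look for the smallest coefficient of $\sigma$. For $D\ge100$, up to an error $O(\log D/D)$ that is uniform in $u$, it is the upper $u$-quantile of
\[
\sqrt{D^2+G^2}\quad\text{for independent sums},\qquad
\max_{0\le t\le1}\sqrt{R_t^2+D^2(1-t)}\quad\text{for martingales}.
\]
Here $G$ is standard normal and $R$ is a Bessel process of dimension $D^2$. Roughly speaking, the squared norm has $D^2$ degrees of freedom in both cases. A martingale can make all of them fluctuate, and an independent sum only one. For large $D$, neither the product form nor the additive form is therefore optimal in either class.

The lower bounds rest on a norm on $\ell^2$ for which the triangle inequality and the smoothness inequality are almost tight along the same increments. The upper bound for independent sums holds for all $D\ge1$ and has explicit constants. The upper bound for martingales comes from a limit argument, and its factor in front of $C_q$ is not explicit.

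\section{Main Results}

Banach spaces are real and separable, and $\norm{\cdot}_*$ denotes the dual norm. For a real random variable $X$ and $u\in(0,1)$, we write $Q_X(u):=\inf\{r:\P[X>r]\le u\}$. Throughout, $G$ is standard normal.

\begin{definition}[$(2,D)$-smoothness]
A Banach space $(\X,\norm{\cdot})$ is \emph{$(2,D)$-smooth}, where $D\ge1$, if
\[
\norm{x+y}^2+\norm{x-y}^2\le2\norm{x}^2+2D^2\norm{y}^2\quad\text{for all }x,y\in\X.
\]
\end{definition}

This is the normalization of \citet{Pinelis}.\footnote{The definition in \citet{MF} displays $2D$ in place of $2D^2$. Their examples and their use of Pinelis' estimate correspond to $2D^2$.} For a martingale $(M_k)_{0\le k\le n}$ in $\X$ with $M_0=0$, increments $\xi_k$ and conditional expectations $\E_k$, we set $M^*:=\max_k\norm{M_k}$ and
\begin{equation}\label{eq:mom}
\sigma^2:=\operatorname*{ess\,sup}\sum_{k=1}^n\E_{k-1}\norm{\xi_k}^2,\qquad
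C_q^q:=\operatorname*{ess\,sup}\sum_{k=1}^n\E_{k-1}\norm{\xi_k}^q.
\end{equation}
The exponent $q>2$ is fixed, and both quantities are assumed finite. For independent sums we use the natural filtration.

\begin{definition}[Optimal Gaussian coefficient]
Let $D\ge1$ and $u\in(0,1)$. We call $\gamma\ge0$ \emph{admissible} if there is a constant $c=c(q,D,u,\gamma)\in[0,\infty)$ such that
\begin{equation}\label{eq:adm}
\P\left[M^*\le\gamma\sigma+c\,C_q\right]\ge1-u
\end{equation}
for every martingale as above in every $(2,D)$-smooth space. The infimum of the admissible numbers is denoted by $\gm(u)$. If \eqref{eq:adm} is only required for independent increments, the infimum is denoted by $\gi(u)$.
\end{definition}

A lower bound on these numbers applies to every inequality of the form \eqref{eq:MF}, whatever its polynomial constant.

For $d\ge2$, let $R$ be the Bessel process of dimension $d$ started at zero. We define
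\[
B_d:=\max_{0\le t\le1}\sqrt{R_t^2+d(1-t)}.
\]
We also set $z_u:=Q_{|G|}(u)$, and we define $t_u>1$ by
\begin{equation}\label{eq:tu}
t_u^2:=2\log(2/u)+1+\log\bigl(4\log(2/u)+2\bigr).
\end{equation}

\begin{theorem}[Optimal Gaussian coefficients]\label{thm:main}
Let $q>2$, $D\ge100$ and $a:=D-110\,(\log D)/D$. Then for all $u\in(0,1)$ we have
\begin{align}
Q_{B_{a^2+1}}(u)&\le\gm(u)\le Q_{B_{D^2}}(u),\label{eq:mart}\\
\sqrt{a^2+z_u^2}&\le\gi(u)\le\sqrt{D^2+t_u^2}.\label{eq:ind}
\end{align}
In particular,
\begin{equation}\label{eq:uniform}
\left|\gm(u)-Q_{B_{D^2}}(u)\right|\le\frac{110\log D}{D},\qquad
\left|\gi(u)-\sqrt{D^2+2\log(1/u)}\right|\le\frac{113\log D}{D}.
\end{equation}
The lower bounds remain true if \eqref{eq:adm} is only required in one space $\X_D$, which is isomorphic to $\ell^2$. They only use bounded increments, which are conditionally symmetric for \eqref{eq:mart}, and symmetric and i.i.d.\ for \eqref{eq:ind}.
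\end{theorem}

The numerical constants are not optimized. We construct $\X_D$ in Section~\ref{sec:space} and prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}.

\subsection{An explicit inequality for independent sums}

The upper bound in \eqref{eq:ind} follows from the next result, which we prove in Section~\ref{sec:indproof}.

\begin{theorem}[Fuk--Nagaev inequality for independent sums]\label{thm:ind}
Let $D\ge1$ and $q>2$. Let $\xi_1,\dots,\xi_n$ be independent centered random variables in a $(2,D)$-smooth space, with partial sums $M_k$ and finite moments \eqref{eq:mom}. Then for all $u\in(0,1)$ we have
\[
\P\left[M^*\le\sigma\sqrt{D^2+t_u^2}+\left(12\sqrt q\,D^{1-2/q}+5q\right)C_q\left(\frac2u\right)^{1/q}\right]\ge1-u.
\]
\end{theorem}

For comparison, when $q>3$ the constant $c_{q,D}$ in \eqref{eq:MF} is of order $qD^2$.

\subsection{The gap between the two classes}

\begin{corollary}[Three regimes]\label{cor:gap}
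Let $q>2$.
\begin{enumerate}
\item[(i)] If $u$ is fixed and $D\to\infty$, then $\gi(u)-D\to0$ and $\gm(u)-D\to z_u/\sqrt2$.
\item[(ii)] If $u=e^{-sD^2}$ with $s>0$ fixed and $D\to\infty$, then $\gi(u)/D\to\sqrt{1+2s}$ and $\gm(u)/D\to y$, where $y>1$ solves $y^2-2\log y=1+2s$.
\item[(iii)] If $D\ge100$ is fixed, then
\[
\limsup_{u\to0}\frac{\gi(u)^2-2\log(1/u)}{\log\log(1/u)}\le1,\qquad
\liminf_{u\to0}\frac{\gm(u)^2-2\log(1/u)}{\log\log(1/u)}\ge a^2-1.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from \eqref{eq:uniform} and Lemma~\ref{lem:asym}. For (iii) we use \eqref{eq:mart}, \eqref{eq:ind} and $B_d\ge R_1$ with $d=a^2+1$. Since $R_1^2$ is chi-square with $d$ degrees of freedom, $\P[R_1>r]\sim c_d\,r^{d-2}e^{-r^2/2}$ as $r\to\infty$. Hence $Q_{R_1}(u)^2=2\log(1/u)+(d-2)\log\log(1/u)+O(1)$.
\end{proof}

For example, at $u=e^{-D^2/2}$ the two optimal coefficients are asymptotically about $1.41D$ and $1.77D$. The additive form $D+\sqrt{2\log(1/u)}$ gives $2D$, and \eqref{eq:MF} gives about $D^2$.

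\begin{remark}[What remains open]
We do not determine the exact coefficients for a fixed $D$, and we do not claim that the polynomial constant in Theorem~\ref{thm:ind} is optimal. The best coefficient in the McDiarmid bound of \citet[Corollary~3.1]{MF} lies between $\gi(u)$ and $\gm(u)$, and we do not know where.
\end{remark}

\section{An extremal norm on Hilbert space}\label{sec:space}

Let $|\cdot|$ and $|\cdot|_\infty$ be the Euclidean norm and the maximum norm on $\ell^2$, and let $(e_j)$ be the standard basis. The following norm is almost Euclidean on vectors with many small coordinates. At such a point $x$, an increment $ae_j+x/|x|$ with an unused index $j$ has norm at most one. It nevertheless has a full radial component, and its Euclidean length is close to $D$.

\begin{theorem}[Extremal space]\label{thm:space}
Let $D\ge100$ and $a=D-110\,(\log D)/D$. There is an equivalent $(2,D)$-smooth norm $\norm{\cdot}$ on $\ell^2$ such that
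\begin{gather}
|x|-D|x|_\infty\le\norm{x}\le|x|\quad\text{for all }x,\label{eq:spread}\\
\norm{ae_j+z}\le1\quad\text{and}\quad\norm{\sqrt{a^2+1}\,e_j}\le1\quad\text{for all $j$ and all $z$ with }|z|\le1,\ z_j=0.\label{eq:steps}
\end{gather}
We denote the resulting space by $\X_D$.
\end{theorem}

\begin{proof}
We construct the dual norm. It is a perturbation of $\sup_j(a|f_j|+|f-f_je_j|)$ that adds the missing curvature.

\paragraph{Step 1: A profile function.}
Define $w$ on $[0,\infty)$ by
\[
w(0)=1,\qquad w'(0)=a,\qquad w''(\tau)=\frac{32}{(a\tau+a^{-2})(1+\tau)^2}.
\]
Put $b:=\lim_{\tau\to\infty}w'(\tau)$ and $m:=\sqrt{b^2+1}$, and note that $a\ge0.94D$. Using $w''(\tau)\ge32a^{-1}(1+\tau)^{-3}$ for the lower bound and splitting $\int w''$ at $\tau=1$ for the upper bound, we get
\[
\frac{16}a\le b-a\le\frac{32}a\left(\log(1+a^3)+\frac12\right)\le\frac{100\log a}a.
\]
It follows that
\begin{equation}\label{eq:numbers}
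\sqrt{a^2+1}\le b\le m\le\sqrt{b^2+4}\le a+\frac{101\log a}a\le D\le2a.
\end{equation}
Let $\nu(\tau):=w(\tau)-\tau w'(\tau)=1-\int_0^\tau sw''(s)\,\dd s$. Since $sw''(s)\le(1+s)^{-2}$, we have
\begin{equation}\label{eq:w}
\frac1{1+\tau}\le\nu(\tau)\le1,\qquad 1+a\tau\le w(\tau)\le1+b\tau.
\end{equation}

\paragraph{Step 2: The norm.}
For $s\ge0$ and $\rho>0$, let $\Phi(s,\rho):=\rho\,w(s/\rho)$, and let $\Phi(s,0):=bs$. On the closed quadrant, $\Phi$ is continuous, convex and positively homogeneous. Its partial derivatives are $\partial_s\Phi=w'\in[a,b]$ and $\partial_\rho\Phi=\nu\in[0,1]$, and
\[
\max\{as+\rho,\ bs\}\le\Phi(s,\rho)\le bs+\rho.
\]
Therefore
\[
\Phi_j(f):=\Phi\bigl(|f_j|,\,|f-f_je_j|\bigr)\quad\text{and}\quad\norm{f}_*:=\sup_j\Phi_j(f)
\]
are norms on $\ell^2$, and $|f|\le\norm f_*\le\min\{m|f|,\ |f|+b|f|_\infty\}$. The norm $\norm\cdot_*$ is invariant under sign changes of coordinates, and it does not increase when a coordinate is set to zero.

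The supremum is attained at any $j$ with $|f_j|=|f|_\infty$. Indeed, passing from an index $k$ to $j$ raises the first argument of $\Phi$ by $|f_j|-|f_k|$ and lowers the second by at most this amount.

We define $\norm x:=\sup\{\langle f,x\rangle:\norm f_*\le1\}$. Then $\norm x\le|x|$, and for $x\ne0$ we have
\[
\norm x\ge\frac{|x|^2}{\norm x_*}\ge\frac{|x|^2}{|x|+b|x|_\infty}\ge|x|-b|x|_\infty.
\]
This gives \eqref{eq:spread}. For $z$ as in \eqref{eq:steps}, both $\langle f,ae_j+z\rangle$ and $\langle f,be_j\rangle$ are at most $\Phi_j(f)$. This gives \eqref{eq:steps}.

\paragraph{Step 3: A curvature estimate.}
Let $f$ have at least two nonzero coordinates, and let $|f_j|=|f|_\infty$. Then $\Phi_j$ is twice continuously differentiable near $f$. We claim that for every $g\in\ell^2$,
\begin{equation}\label{eq:curv}
H:=\frac12\frac{\dd^2}{\dd t^2}\Big|_{t=0}\Phi_j(f+tg)^2\ge D^{-2}\norm g_*^2.
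\end{equation}
By homogeneity and symmetry, we may assume $f=\tau e_j+z$ with $\tau>0$, $|z|=1$ and $z_j=0$. From now on, $w,w',w'',\nu$ are evaluated at $\tau$. In particular, $\norm f_*=w$.

The vectors $f$ and $T:=\nu e_j-w'z$ span the same plane as $e_j$ and $z$, because $\nu+\tau w'=w\ne0$. Write $g=\alpha f+\beta T+g_\perp$ with $g_\perp$ orthogonal to this plane. The coordinates of $g$ along $e_j$ and $z$ are $g_j=\alpha\tau+\beta\nu$ and $g_z=\alpha-\beta w'$. The first two derivatives of $\Phi_j(f+tg)$ at zero are
\[
w'g_j+\nu g_z=\alpha w\qquad\text{and}\qquad w''(g_j-\tau g_z)^2+\nu|g_\perp|^2=\beta^2w^2w''+\nu|g_\perp|^2.
\]
Hence $H=\alpha^2w^2+\beta^2w^3w''+w\nu|g_\perp|^2$. We also have $\norm g_*\le|\alpha|w+|\beta|\norm T_*+m|g_\perp|$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:CS}
\norm g_*^2\le H\left(1+\frac{\norm T_*^2}{w^3w''}+\frac{m^2}{w\nu}\right).
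\end{equation}
The vector $z$ arises from $f$ by deleting a coordinate, so $\norm z_*\le\min\{w,m\}$. With \eqref{eq:numbers} and \eqref{eq:w}, we get
\[
(1+\tau)\norm T_*\le m(1+\tau)(1+\norm z_*)\le m(1+\tau+w+m\tau)\le4mw.
\]
We insert this, the definition of $w''$, and $1/\nu\le1+\tau\le1+a\tau/2$. The bracket in \eqref{eq:CS} is then at most
\[
1+\frac{m^2}w\left(\frac{a\tau+a^{-2}}2+1+\frac{a\tau}2\right)\le1+m^2+\frac{m^2}{2a^2}\le b^2+4\le D^2.
\]
This proves \eqref{eq:curv}.

\paragraph{Step 4: Smoothness.}
Fix $g$, and let $f$ lie outside the countably many subspaces $\operatorname{span}(e_j,g)$. Then Step~3 applies at every point of the line $f+\R g$. At each point, the continuous function
\[
t\mapsto\norm{f+tg}_*^2-D^{-2}t^2\norm g_*^2
\]
is thus touched from below by a function whose second derivative there is nonnegative. Hence it is convex. Comparing its values at $t=-1,0,1$ gives \eqref{eq:dual}. These $f$ are dense, so \eqref{eq:dual} holds for all $f$ and $g$. By Lemma~\ref{lem:smooth}, the norm $\norm\cdot$ is $(2,D)$-smooth.
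\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Our extremal martingale imitates a Bessel process until deterministic growth of the norm suffices to reach the target. After that it moves tangentially. Switching between radial and tangential motion also occurs in Euclidean control problems \citep{CR}. The upper bound is a comparison argument in the spirit of \citet{Hajek}.

We write $B_{d,\eta}$ for the variable $B_d$ when the Bessel process starts at $\eta\ge0$; see Appendix~\ref{app:bessel}. In both examples below, $\eps_0,\eps_1,\dots$ are independent uniform signs, $h:=n^{-1/2}$, and
\[
v_n:=h(e_{n+1}+\dots+e_{2n}),\qquad\text{so that }|v_n|=1\text{ and }|v_n|_\infty=h.
\]

\subsection{The lower bound for martingales}

Let $d:=a^2+1$ and fix $\eta,r>0$. In $\X_D$, define $Y_0:=\eta\eps_0v_n$ and
\[
Y_k:=Y_{k-1}+h\eps_k\left(ae_k+\frac{Y_{k-1}}{|Y_{k-1}|}\right),\qquad k=1,\dots,n.
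\]
The $k$-th coordinate of $Y_{k-1}$ vanishes. Hence $Z_k:=|Y_k|^2$ is positive and satisfies
\[
Z_k=\bigl(\sqrt{Z_{k-1}}+h\eps_k\bigr)^2+a^2h^2=Z_{k-1}+2h\eps_k\sqrt{Z_{k-1}}+dh^2.
\]
This is the Euler scheme for the squared Bessel equation $\dd Z=d\,\dd t+2\sqrt{|Z|}\,\dd W$. By Lemma~\ref{lem:euler}, $(Z_{\lfloor nt\rfloor})_{t\le1}$ converges in law to the squared Bessel process started at $\eta^2$. The limit is strictly positive on $[0,1]$.

Let $K$ be the first $k\in\{0,\dots,n\}$ with $Z_k+d(1-k/n)>r^2$, and let $K:=n$ if there is none. We consider the martingale $M$ with the following $n+1$ increments: first $Y_0$, then $Y_k-Y_{k-1}$ for $1\le k\le K$, and then $h\eps_k\sqrt d\,e_k$ for $K<k\le n$. By Theorem~\ref{thm:space}, the first increment has norm at most $\eta$ and the others have norm at most $h$. Thus
\begin{equation}\label{eq:exmom}
\sigma^2\le1+\eta^2,\qquad C_q^q\le\eta^q+n^{1-q/2}.
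\end{equation}
Moreover, $|M_{n+1}|^2=Z_K+d(1-K/n)$. The portmanteau theorem and Lemma~\ref{lem:compare} give
\[
\liminf_{n\to\infty}\P\bigl[|M_{n+1}|>r\bigr]\ge\P[B_{d,\eta}>r]\ge\P[B_d>r].
\]

It remains to pass from $|\cdot|$ to $\norm\cdot$. Each step after the first multiplies the current vector by a scalar and adds one new coordinate of size at most $h\sqrt d$. Once a coordinate has been created, the ratio of its absolute value to the Euclidean norm cannot increase. Therefore
\[
\frac{|M_{n+1}|_\infty}{|M_{n+1}|}\le h\max\left\{1,\ \sqrt{d/\min\nolimits_kZ_k}\right\}\longrightarrow0\quad\text{in probability}.
\]
By \eqref{eq:spread}, we conclude that
\begin{equation}\label{eq:exlim}
\liminf_{n\to\infty}\P\bigl[\norm{M_{n+1}}>r'\bigr]\ge\P[B_d>r]\quad\text{for all }r'<r.
\end{equation}
Now let $\gamma$ be admissible with constant $c$, and let $r>r'>\gamma$. Choose $\eta$ with $\gamma\sqrt{1+\eta^2}+c\eta<r'$. Then \eqref{eq:adm}, \eqref{eq:exmom} and \eqref{eq:exlim} imply $\P[B_d>r]\le u$. Letting $r\downarrow\gamma$ proves the lower bound in \eqref{eq:mart}.

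\subsection{The upper bound for martingales}

\begin{lemma}[Martingales with small increments]\label{lem:limit}
Let $d:=D^2\ge2$. Consider a sequence of martingales, each in some $(2,D)$-smooth space, with $\sigma\le1$ and $C_q\to0$. Then for all $r,\eta>0$ we have $\limsup\P[M^*>r]\le\P[B_d>r-\eta]$.
\end{lemma}

\begin{proof}
We suppress the index of the sequence. By stopping, we may assume that $\xi_k=0$ whenever $\norm{M_{k-1}}>r$.

\paragraph{Step 1: Reduction to a Brownian motion.}
With $J$ from Lemma~\ref{lem:smooth}, let
\[
\zeta_k:=2J(M_{k-1})(\xi_k),\quad N_k:=\sum_{i\le k}\zeta_i,\quad
A_k:=\sum_{i\le k}\E_{i-1}\zeta_i^2,\quad t_k:=\sum_{i\le k}\E_{i-1}\norm{\xi_i}^2\le1.
\]
Then $N$ is a real martingale with $|\zeta_k|\le2r\norm{\xi_k}$, and $t_k-t_{k-1}\le C_q^2$. We also have
\begin{equation}\label{eq:clock}
\norm{M_k}^2\le N_k+d\sum_{i\le k}\norm{\xi_i}^2,\qquad
A_k-A_{k-1}\le4\min\{\norm{M_{k-1}}^2,r^2\}\,(t_k-t_{k-1}).
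\end{equation}
Let $p:=\min\{q/2,2\}$. The inequalities of Burkholder and Doob give
\[
\E\max_k\Bigl|\sum_{i\le k}\norm{\xi_i}^2-t_k\Bigr|^p\le c_p\sum_i\E\norm{\xi_i}^{2p}.
\]
The right-hand side tends to zero by H\"older's inequality, since $2<2p\le q$. By Lemma~\ref{lem:fclt}, there are Brownian motions $\tilde W$ with $\max_k|N_k-\tilde W(A_k)|\to0$ in probability. Hence, with probability tending to one,
\begin{equation}\label{eq:dom}
\norm{M_k}^2\le\tilde W(A_k)+dt_k+\eta^2/4\quad\text{for all }k.
\end{equation}
Define $A$ on $[0,1]$ by linear interpolation of $A(t_k)=A_k$, and keep it constant after $t_n$. Its values lie in $[0,4r^2]$, and $A_k-A_{k-1}\le4r^2C_q^2\to0$. We combine \eqref{eq:clock}, \eqref{eq:dom} and the uniform continuity of $\tilde W$ on $[0,4r^2]$. With probability tending to one, we obtain
\begin{equation}\label{eq:ode}
A'(t)\le4\bigl(\tilde W(A(t))+dt+\eta^2/2\bigr)\quad\text{for all but finitely many }t\in[0,1].
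\end{equation}

\paragraph{Step 2: Comparison of clocks.}
Let $Z$ be a squared Bessel process of dimension $d$ started at $\eta^2$, and let $\bar A(t):=4\int_0^tZ_s\,\dd s$. By the Dambis--Dubins--Schwarz theorem, $Z_t-\eta^2-dt$ is a Brownian motion evaluated at $\bar A(t)$. We sample $Z$ from its conditional law given that this Brownian motion equals $\tilde W$. Then
\[
\bar A'(t)=4Z_t=4\bigl(\tilde W(\bar A(t))+dt+\eta^2\bigr).
\]
On the event \eqref{eq:ode}, we have $A\le\bar A$ on $[0,1]$. Otherwise there would be $s<t$ with $A(s)=\bar A(s)$ and $A>\bar A$ on $(s,t]$. By continuity, $A'<\bar A'$ almost everywhere just to the right of $s$, which is a contradiction.

So each $A_k$ equals $\bar A(s)$ for some $s\in[0,1]$, and \eqref{eq:dom} gives
\[
\norm{M_k}^2\le\tilde W(\bar A(s))+d+\eta^2=Z_s+d(1-s).
\]
We conclude that $\limsup\P[M^*>r]\le\P[B_{d,\eta}>r]$, and Lemma~\ref{lem:compare} completes the proof.
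\end{proof}

Now let $r>Q_{B_{D^2}}(u)$. By Lemma~\ref{lem:support}, we have $\P[B_{D^2}>r-\eta]<u$ for some $\eta>0$. By Lemma~\ref{lem:limit} and scaling, there is $\delta>0$ such that $\P[M^*>r\sigma]\le u$ whenever $C_q\le\delta\sigma$.

If $C_q>\delta\sigma$, we use $\E\norm{M_n}^2\le D^2\sigma^2$, which follows from Lemma~\ref{lem:smooth}. Doob's inequality then gives $\P[M^*>DC_q/(\delta\sqrt u)]\le u$. Thus $r$ is admissible, which proves the upper bound in \eqref{eq:mart}.

\subsection{The lower bound for independent sums}

Let $I_1,\dots,I_n$ be independent and uniform on $\{2n+1,\dots,2n+n^3\}$, and independent of the signs. The variables
\[
\xi_k:=h\eps_k(ae_{I_k}+v_n),\qquad k=1,\dots,n,
\]
are symmetric and i.i.d.\ in $\X_D$. By \eqref{eq:steps} we have $\norm{\xi_k}\le h$, so $\sigma\le1$ and $C_q\to0$.

Let $G_n:=h\sum_{k=1}^n\eps_k$. With probability at least $1-1/n$, the indices $I_k$ are distinct. In that case,
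\[
|M_n|^2=a^2+G_n^2,\qquad|M_n|_\infty\le h\max\{a,|G_n|\}.
\]
By \eqref{eq:spread} and the central limit theorem, $\norm{M_n}$ converges in law to $\sqrt{a^2+G^2}$. If $\gamma$ is admissible for independent sums, it follows that $\P[\sqrt{a^2+G^2}>r]\le u$ for all $r>\gamma$. This is the lower bound in \eqref{eq:ind}. The upper bound follows from Theorem~\ref{thm:ind}.

\subsection{Uniformity in the confidence level}

By Lemma~\ref{lem:compare}, the two sides of \eqref{eq:mart} differ by at most $\sqrt{D^2-1}-a\le D-a$. This is the first estimate in \eqref{eq:uniform}.

For the second, let $x:=\log(1/u)$ and $\rho:=\sqrt{D^2+2x}\ge100$. From \eqref{eq:tu} we get
\[
t_u^2\le2x+1+\log4+\log(2\rho^2)\le2x+3\log\rho.
\]
The standard bounds $\sqrt{2/\pi}\,e^{-z^2/2}/(1+z)\le\P[|G|>z]\le e^{-z^2/2}$ give first $z_u\le\rho$, and then
\[
z_u^2\ge2x-2\log(1+\rho)-\log(\pi/2)\ge2x-3\log\rho.
\]
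Hence \eqref{eq:ind} yields
\[
\rho-\frac{3\log\rho}\rho-(D-a)\le\gi(u)\le\rho+\frac{3\log\rho}{2\rho}.
\]
Since $(\log\rho)/\rho\le(\log D)/D$, this proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:ind}}\label{sec:indproof}

For a centered Gaussian process $(X_f)$, the inequality of \citet{McMullen} and \citet{Vitale} states that
\[
\E\exp\sup_f\bigl(X_f-\tfrac12\E X_f^2\bigr)\le\exp\E\sup_fX_f.
\]
We prove a variant for independent sums in smooth spaces, using a tensorization argument of the kind introduced by \citet{Maurey}. We then remove the variance penalty by a Gaussian shift along one random direction. This shift is the single degree of freedom that fluctuates.

\subsection{Bounded summands}

\begin{lemma}[Bernstein-type bound]\label{lem:bern}
Let $\xi_1,\dots,\xi_n$ be independent and centered in a $(2,D)$-smooth space $\X$. Let $L,\kappa>0$, and assume that $\norm{\xi_i}\le L$ for all $i$ and
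\[
\sum_i\E\norm{\xi_i}^2\le1,\qquad\sum_i\E\bigl[\norm{\xi_i}^2\min\{1,D\norm{\xi_i}\}^2\bigr]\le\kappa^2.
\]
Then for all $t>1$ we have
\[
\P\left[M^*\ge\sqrt{D^2+t^2}+8\kappa t+\frac{Lt^2}3\right]\le t\,e^{(1-t^2)/2}.
\]
\end{lemma}

\begin{proof}
Let $r\ge D$ be the threshold in the statement. Define $\theta,\lambda,\alpha_1,\alpha_2>0$ by
\[
\theta:=1-t^{-2},\qquad\frac1\lambda:=\frac1{r\theta}+\frac{4\kappa}t+\frac L3,\qquad
\alpha_1:=\frac\lambda{r\theta},\qquad\alpha_2:=\frac{4\lambda\kappa}t.
\]
Note that $\alpha_1+\alpha_2=1-\lambda L/3$.

\paragraph{Step 1: Penalized suprema.}
For a continuous nonnegative quadratic form $\psi$ on $\X^*$, set
\[
F_\psi(y):=\max_{\norm f_*\le\lambda}\left\{f(y)-\frac r{2\lambda}\norm f_*^2-\psi(f)\right\}.
\]
The maximum is attained at some $f_y$ because $\X$ is reflexive. By \eqref{eq:dual}, the objective at any feasible $f$ lies at least $r\norm{f-f_y}_*^2/(2\lambda D^2)$ below the maximum. Applying this at $y$ and at $y+x$ and adding gives $\norm{f_{y+x}-f_y}_*\le\lambda D^2\norm x/r$. Since $r\ge D$ and both functionals have norm at most $\lambda$, we get
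\begin{equation}\label{eq:lip}
\norm{f_{y+x}-f_y}_*\le\omega(\norm x),\qquad\omega(s):=2\lambda\min\{1,Ds\}.
\end{equation}
Directly from the definition, we also have
\begin{equation}\label{eq:sand}
f_y(x)\le F_\psi(y+x)-F_\psi(y)\le f_{y+x}(x).
\end{equation}

\paragraph{Step 2: One summand.}
Define a seminorm $|\cdot|_i$ on $\X^*$, a quadratic form $\psi_i$ and a number $\delta_i\ge0$ by
\[
|f|_i^2:=\E f(\xi_i)^2,\qquad\psi_i(f):=\frac{|f|_i^2}{2\alpha_1},\qquad\delta_i^2:=\E\bigl[\norm{\xi_i}^2\omega(\norm{\xi_i})^2\bigr].
\]
We claim that for all $\psi$ and $y$,
\begin{equation}\label{eq:one}
\log\E\exp F_{\psi+\psi_i}(y+\xi_i)\le\E F_\psi(y+\xi_i)+\frac{2\delta_i^2}{\alpha_2}.
\end{equation}
Write $F:=F_{\psi+\psi_i}$ and $\Delta:=F(y+\xi_i)-F(y)$. Let $f$ and $f'$ be the maximizers for $F$ at $y$ and at $y+\xi_i$, so that $f'$ is random. By \eqref{eq:sand} we have $|\Delta|\le\lambda L<3$. Bernstein's bound on the exponential series gives
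\[
\log\E e^\Delta\le\E\Delta+\frac{\E\Delta^2}{2(1-\lambda L/3)}=\E\Delta+\frac{\E\Delta^2}{2(\alpha_1+\alpha_2)}.
\]
By \eqref{eq:lip} and \eqref{eq:sand}, we have $(\E\Delta^2)^{1/2}\le|f|_i+\delta_i$. Evaluating the fixed seminorm $|\cdot|_i$ at $f'$, we also have
\[
|f|_i\le|f'|_i+\omega(\norm{\xi_i})\bigl(\E\norm{\xi_i}^2\bigr)^{1/2}.
\]
Since $\omega$ is nondecreasing, Chebyshev's association inequality gives $\E\,\omega(\norm{\xi_i})^2\cdot\E\norm{\xi_i}^2\le\delta_i^2$. Taking $L^2$-norms, we arrive at $(\E\Delta^2)^{1/2}\le(\E|f'|_i^2)^{1/2}+2\delta_i$. By the Cauchy--Schwarz inequality,
\[
\frac{\E\Delta^2}{2(\alpha_1+\alpha_2)}\le\E\psi_i(f')+\frac{2\delta_i^2}{\alpha_2}.
\]
Finally, $F(y+\xi_i)+\psi_i(f')\le F_\psi(y+\xi_i)$, because $f'$ is feasible in the definition of $F_\psi$. This proves \eqref{eq:one}.

\paragraph{Step 3: Tensorization.}
Let $\Psi_k:=\psi_1+\dots+\psi_k$. We show by induction on $k$ that for all $\psi$ and $y$,
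\begin{equation}\label{eq:tensor}
\log\E\exp F_{\psi+\Psi_k}(y+M_k)\le\E F_\psi(y+M_k)+\frac2{\alpha_2}\sum_{i\le k}\delta_i^2.
\end{equation}
The case $k=0$ is trivial. For the induction step, condition on $\xi_k$ and apply the hypothesis to $\psi+\psi_k$ and $y+\xi_k$. Up to the first $k-1$ error terms, this bounds the left-hand side by
\[
\log\E_{\xi_k}\exp\E_{M_{k-1}}F_{\psi+\psi_k}(y+M_{k-1}+\xi_k)
\le\E_{M_{k-1}}\log\E_{\xi_k}\exp F_{\psi+\psi_k}(y+M_{k-1}+\xi_k).
\]
Here a subscript names the variable being integrated, and the inequality holds because $X\mapsto\log\E e^X$ is convex. Applying \eqref{eq:one} completes the induction. For $k=n$, the error term in \eqref{eq:tensor} is at most $8\lambda^2\kappa^2/\alpha_2=2\lambda\kappa t$.

\paragraph{Step 4: Removing the penalty.}
The measure
\[
E\mapsto\sum_i\E\bigl[\norm{\xi_i}^2\,\one\{\xi_i\ne0,\ \xi_i/\norm{\xi_i}\in E\}\bigr]
\]
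on the unit sphere has mass at most one. Put the missing mass at zero and let $V$ have the resulting law. Then $\norm V\le1$ and $\Psi_n(f)=\E f(V)^2/(2\alpha_1)$.

Take $G$, $V$ and $M_n$ independent, and let $U:=GV/\sqrt{\alpha_1}$. Jensen's inequality gives
\[
\E e^{f(U)}=\E e^{f(V)^2/(2\alpha_1)}\ge e^{\Psi_n(f)}\quad\text{for all }f\in\X^*.
\]
If $f$ is the maximizer for $F_0$ at $y$, then $F_{\Psi_n}(y+U)\ge F_0(y)+f(U)-\Psi_n(f)$. Hence
\[
e^{F_0(y)}\le\E e^{F_{\Psi_n}(y+U)}\quad\text{for all }y\in\X.
\]
We insert $y=M_n$, take expectations, and apply \eqref{eq:tensor} with $\psi=0$ conditionally on $U$. We have $F_0(y)\le\lambda\norm y^2/(2r)$, and Lemma~\ref{lem:smooth} gives $\E\norm{y+M_n}^2\le\norm y^2+D^2$. Therefore
\[
\E e^{F_0(M_n)}\le e^{2\lambda\kappa t}\,\E\exp\left(\frac\lambda{2r}\Bigl(\frac{G^2}{\alpha_1}+D^2\Bigr)\right)
=t\exp\left(2\lambda\kappa t+\frac{\lambda D^2}{2r}\right),
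\]
where we used $\E e^{\theta G^2/2}=t$.

\paragraph{Step 5: The Chernoff bound.}
The function $F_0$ is convex, and $F_0(y)\ge\lambda r/2$ whenever $\norm y\ge r$. Doob's inequality for the submartingale $e^{F_0(M_k)}$ yields
\[
\P[M^*\ge r]\le t\exp\left(-\lambda\Bigl(\frac{r^2-D^2}{2r}-2\kappa t\Bigr)\right).
\]
With $r_0:=\sqrt{D^2+t^2}$, we have $r^2-D^2=t^2+r^2-r_0^2\ge t^2+r(r-r_0)$. Thus
\[
\frac{r^2-D^2}{2r}-2\kappa t\ge\frac{t^2}2\left(\frac1r+\frac{4\kappa}t+\frac L3\right)\ge\frac{\theta t^2}{2\lambda}=\frac{t^2-1}{2\lambda}.\qedhere
\]
\end{proof}

\subsection{Truncation without increasing moments}

By scaling, we may assume $\sigma=1$. Subtracting the mean after a truncation can increase second moments in a Banach space, so we recenter by randomization. Let
\[
L:=C_q(8/u)^{1/(2q)},\qquad m_i:=\E\bigl[\xi_i\one\{\norm{\xi_i}\le L\}\bigr],\qquad p_i:=\frac{\norm{m_i}}{L+\norm{m_i}}.
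\]
Using independent coins, set $\tilde\xi_i:=-Lm_i/\norm{m_i}$ with probability $p_i$, and $\tilde\xi_i:=\xi_i\one\{\norm{\xi_i}\le L\}$ otherwise. These variables are independent, centered and bounded by $L$. Since $\xi_i$ is centered, for all $s\ge1$ we have
\[
p_iL^s\le L^{s-1}\norm{m_i}\le\E\bigl[\norm{\xi_i}^s\one\{\norm{\xi_i}>L\}\bigr].
\]
It follows that $\E\norm{\tilde\xi_i}^s\le\E\norm{\xi_i}^s$ and $\sum_i\P[\tilde\xi_i\ne\xi_i]\le2C_q^q/L^q=\sqrt{u/2}$.

By independence, two or more summands are changed with probability at most $u/4$. By Markov's inequality, $\max_i\norm{\xi_i}>C_q(4/u)^{1/q}$ with probability at most $u/4$. So the partial sums $\tilde M_k$ of the $\tilde\xi_i$ satisfy
\begin{equation}\label{eq:trunc}
\P\left[M^*\le\tilde M^*+L+C_q(4/u)^{1/q}\right]\ge1-u/2.
\end{equation}

\subsection{Collecting the constants}

The inequality $\min\{1,s\}^2\le s^{2-4/q}$ and H\"older's inequality give
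\[
\sum_i\E\bigl[\norm{\tilde\xi_i}^2\min\{1,D\norm{\tilde\xi_i}\}^2\bigr]
\le D^{2-4/q}\Bigl(\sum_i\E\norm{\tilde\xi_i}^2\Bigr)^{1-2/q}\Bigl(\sum_i\E\norm{\tilde\xi_i}^q\Bigr)^{2/q}.
\]
Hence Lemma~\ref{lem:bern} applies to $\tilde M$ with $\kappa=D^{1-2/q}C_q$.

Let $x:=\log(2/u)$ and $t:=t_u$. Then $t^2\le4x+2$, and so $te^{(1-t^2)/2}=te^{-x}/\sqrt{4x+2}\le u/2$. Together with \eqref{eq:trunc}, this shows that with probability at least $1-u$,
\[
M^*\le\sqrt{D^2+t^2}+8tD^{1-2/q}C_q+L\left(1+\frac{t^2}3\right)+2^{1/q}C_qe^{x/q}.
\]
From $t^2\le4x+2$ and $1+s\le e^s$, we get $t\le\sqrt{2q}\,e^{x/q}$ and $1+t^2/3\le(8q/3)e^{x/(2q)}$. Since $L=2^{1/q}C_qe^{x/(2q)}$, the last three terms add up to at most
\[
\left(8\sqrt{2q}\,D^{1-2/q}+\sqrt2\Bigl(\frac{8q}3+1\Bigr)\right)C_qe^{x/q}
\le\left(12\sqrt q\,D^{1-2/q}+5q\right)C_q\left(\frac2u\right)^{1/q}.
\]
This proves Theorem~\ref{thm:ind}.\qed

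\appendix
\section*{Appendices}

\section{Bessel processes}\label{app:bessel}

We use the following facts from \citet[Chapter~XI]{RY}. Let $d\ge2$ and $\eta\ge0$, and let $W$ be a Brownian motion. The equation $\dd Z=d\,\dd t+2\sqrt{|Z|}\,\dd W$ has a unique strong solution. If $Z_0=\eta^2$, the Bessel process $R=\sqrt Z$ is positive for $t>0$ and satisfies
\begin{equation}\label{eq:bessel}
R_t=\eta+W_t+\frac{d-1}2\int_0^t\frac{\dd s}{R_s}.
\end{equation}
If $\eta=0$, then $R_t^2/t$ is chi-square with $d$ degrees of freedom.

\begin{lemma}[Dependence on dimension and starting point]\label{lem:compare}
Let $2\le d\le d'$, $\eta\ge0$ and $\delta:=\sqrt{d'-1}-\sqrt{d-1}$. If both processes are driven by the same $W$, then $B_d\le B_{d',\eta}\le B_d+\eta+\delta$.
\end{lemma}

\begin{proof}
Let $R$ and $\hat R$ be the processes defining $B_d$ and $B_{d',\eta}$, and let $\Delta:=\hat R-R$. For $t>0$, we have $2\Delta'=(d'-1)/\hat R-(d-1)/R$. This is positive whenever $\Delta<0$, so $\Delta\ge0$. When $\Delta>0$, the Cauchy--Schwarz inequality gives
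\[
\frac{d'-1}{\hat R}\le\frac{d-1}R+\frac{\delta^2}\Delta.
\]
Hence $(\Delta^2)'\le\delta^2$ and $\Delta_t^2\le\eta^2+\delta^2t$. Since $\sqrt{d'}-\sqrt d\le\delta$, the points $(R_t,\sqrt{d(1-t)})$ and $(\hat R_t,\sqrt{d'(1-t)})$ of $\R^2$ are at distance at most $\sqrt{\eta^2+\delta^2}$.
\end{proof}

\begin{lemma}[Support]\label{lem:support}
If $d\ge2$, $u\in(0,1)$ and $r>Q_{B_d}(u)$, then $\P[B_d>r]<u$.
\end{lemma}

\begin{proof}
Since $B_d\ge\sqrt d$, it suffices to show that every $y\ge\sqrt d$ lies in the support of $B_d$. The path $\rho_t:=y\sqrt t$ solves \eqref{eq:bessel} with $\eta=0$ and with $W$ replaced by $\varphi_t:=(y-(d-1)/y)\sqrt t$.

Suppose that $|W-\varphi|\le\eps$ on $[0,1]$, which has positive probability. Let $I:=(R-\rho)-(W-\varphi)$, so that $I'=\frac{d-1}2(1/R-1/\rho)$. Then $I'<0$ when $I>\eps$, and $I'>0$ when $I<-\eps$. Hence $|I|\le\eps$ and $|R-\rho|\le2\eps$. As $\max_t(\rho_t^2+d(1-t))=y^2$, we get $|B_d-y|\le2\eps$.
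\end{proof}

\begin{lemma}[Large dimension]\label{lem:asym}
As $d\to\infty$, the variable $B_d-\sqrt d$ converges in law to $|G|/\sqrt2$. Moreover, $d^{-1}\log\P[B_d>y\sqrt d]\to-(y^2-1-2\log y)/2$ for all $y>1$.
\end{lemma}

\begin{proof}
The process $R_t^2+d(1-t)=d+2\int_0^tR_s\,\dd W_s$ is a martingale with terminal value $R_1^2$. Since $\E(R_t/\sqrt d-\sqrt t)^2\le\E|R_t^2/d-t|\le\sqrt{2/d}$, Doob's inequality gives
\[
\frac{B_d^2-d}{2\sqrt d}\longrightarrow\max_{t\le1}\int_0^t\sqrt s\,\dd W_s\quad\text{in }L^2.
\]
By the reflection principle, the limit has the law of $|G|/\sqrt2$. This proves the first claim.

For $\theta\in(0,1)$, Doob's inequality also gives
\[
\P[R_1>y\sqrt d]\le\P[B_d>y\sqrt d]\le e^{-\theta y^2d/2}(1-\theta)^{-d/2}.
\]
The second claim follows by taking $\theta=1-y^{-2}$ on the right and applying Cram\'er's theorem for the chi-square law on the left.
\end{proof}

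\section{Standard results}

The equivalence in the first lemma is the duality result of \citet{BCL}. For the lemma in finite dimensions, see also \citet[Proposition~3.2]{JN}.

\begin{lemma}[Smoothness and duality]\label{lem:smooth}
A Banach space $\X$ is $(2,D)$-smooth if and only if
\begin{equation}\label{eq:dual}
\norm{f+g}_*^2+\norm{f-g}_*^2\ge2\norm f_*^2+2D^{-2}\norm g_*^2\quad\text{for all }f,g\in\X^*.
\end{equation}
In this case $\X$ is reflexive, and $\norm\cdot^2/2$ has a continuous derivative $J:\X\to\X^*$ with $\norm{J(x)}_*=\norm x$ and
\[
\norm{x+y}^2\le\norm x^2+2J(x)(y)+D^2\norm y^2\quad\text{for all }x,y\in\X.
\]
\end{lemma}

\begin{lemma}[Diffusion approximation; \citealp{EK}, Chapter~7, Corollary~4.2]\label{lem:euler}
Let $\mu,s:\R\to\R$ be continuous. Assume that, from every starting point, the equation $\dd Z=\mu(Z)\,\dd t+s(Z)\,\dd W$ has a nonexplosive solution that is unique in law. Fix $Z_0\in\R$ and let
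\[
Z_k=Z_{k-1}+\mu(Z_{k-1})/n+s(Z_{k-1})\,\eps_k/\sqrt n
\]
with independent uniform signs $\eps_k$. Then $(Z_{\lfloor nt\rfloor})_{t\ge0}$ converges in law, in the Skorokhod topology, to the solution started at $Z_0$.
\end{lemma}

\begin{lemma}[Martingale invariance principle]\label{lem:fclt}
Let $q>2$. Consider a sequence of finite real martingales $N$ with $N_0=0$, increments $\zeta_k$ and $A_k:=\sum_{i\le k}\E_{i-1}\zeta_i^2$. Assume that the $A_k$ are bounded by a common constant and that $\sum_k\E|\zeta_k|^q\to0$. Then, on enlarged probability spaces, there are Brownian motions $\tilde W$ with $\max_k|N_k-\tilde W(A_k)|\to0$ in probability.
\end{lemma}

\begin{proof}
Continue each martingale by a simple random walk whose step size tends to zero along the sequence. Then $A_k\to\infty$ as $k\to\infty$, and the conditional Lindeberg condition holds. By the martingale functional central limit theorem \citep{DR}, the linear interpolation of the points $(A_k,N_k)$ converges in law to Brownian motion. The coupling follows from Skorokhod's representation theorem.
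\end{proof}

\end{document}
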